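\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Exact Predefined-Time Attitude Tracking of a Small Unmanned Helicopter with Continuous Inputs under H\"older Disturbances of Unknown Size and Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Li, Yu and He steer the elevation and pitch errors of a helicopter into a neighborhood of zero in finite time, given the model and disturbances with bounded derivatives. In this paper, one explicit observer-based controller makes these errors identically zero after a time chosen by the designer. Its inputs are continuous, and its adaptive gains stop at finite values. The same deadline holds for every initial state and for all unknown, locally H\"older dynamics and matched disturbances, whatever their exponent, size and growth. The control coefficients may be unknown too, provided that they are positive and do not depend on the rates. The observer is logarithmic, and the right-hand side of its integrator is unbounded near zero error. We define solutions accordingly, prove that they exist globally, and show that smooth versions of the observer approximate them uniformly on bounded time intervals, inputs included. The result extends to Dini--Lipschitz uncertainty, and this condition is sharp for the observer. Measurements are assumed noise-free and inputs unsaturated.
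\end{abstract}
\end{frontmatter}

\section{Introduction}

A small helicopter must often reach a commanded attitude by a given time and then hold it against gusts and model errors. Neither the size nor the roughness of these disturbances is known beforehand, and rotors cannot produce a discontinuous thrust. It is therefore natural to ask whether a continuous input can meet a deadline exactly without any bound on the uncertainty.

Wang, Li, Yu and He \cite{wang} combined an adaptive smooth disturbance observer (ASDO) with command-filtered backstepping. They assume a known nominal model and disturbances whose derivatives have unknown bounds. Their main result \cite[Theorem~2]{wang} brings the tracking error into a residual set. The size of that set depends on the disturbance, and the time needed depends also on the initial state. A later design for the same platform \cite{ppc} adds fixed-time convergence with prescribed error bounds.

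Stronger guarantees are known for general systems; see the review \cite{bingol}. Adaptive versions of the super-twisting algorithm \cite{levant} converge exactly under an unknown derivative bound, but without a deadline \cite{edwards}. Exact differentiators with a deadline use a known bound \cite{seeber,aldana}. Barrier-function designs need no bound and guarantee a prescribed neighborhood of zero \cite{obeid,chitour}, most recently in prescribed time and for nondifferentiable disturbances \cite{kashyap}. Prescribed-time and funnel controllers give zero error in the limit at the deadline, where their gains diverge and their interval of definition ends \cite{song,lanza}. Adaptive observers with time-varying gains, which treat the disturbance as an additional state, have been reported to converge by a preset time \cite{pteso}. With continuous inputs, asymptotic tracking is available for unknown dynamics \cite{gkesoulis}, and semiglobal finite-time rejection for an unknown gain and a disturbance of bounded rate \cite{saetre}. Fractional-order sliding modes reject H\"older disturbances exactly when the order and gain are tuned to the H\"older exponent and constant \cite{munoz}.

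To our knowledge, no earlier controller with continuous inputs keeps the error exactly zero after a deadline that is common to all H\"older uncertainties. We construct one, assuming exact measurements and unsaturated inputs. The contributions are as follows.
\begin{enumerate}[1)]
\item An adaptive logarithmic disturbance observer (ALDO) reconstructs every Dini--Lipschitz disturbance, and hence every locally H\"older one, after a predefined time. Its tuning uses no information about the disturbance (Theorem~\ref{th:obs}). The regularity condition is sharp for this observer (Section~4.1).
\item The residual set of \cite[Theorem~2]{wang} is replaced by zero error, and its convergence time by a predefined one. The drift may be unknown and grow arbitrarily fast. Of the control coefficients, which may depend on angles and time, only the signs are used. The transient error has an explicit bound that does not involve the uncertainty (Theorem~\ref{th:main}). If the unforced plant has no finite escape time, angle measurements suffice for exact tracking (Corollary~\ref{cor}).
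\item The integrator of the ALDO is singular, so the usual existence theorems do not apply. We prove global existence, and uniform convergence of smooth approximations and their inputs on bounded time intervals.
\end{enumerate}

Several ingredients are borrowed. Generating both super-twisting terms from one function, so that the error system is linear after a change of time, is the idea of \cite{moreno,haimovich,seeber}. We scale the error by one adaptive gain, as is done in \cite{wang}. Gains designed to diverge at a deadline appear in \cite{song}, and convergence before the divergence in \cite{aldana}. The barrier follows funnel control \cite{ilchmann}, the auxiliary state follows integral sliding modes \cite{utkin}, and the outer loop mixes low and high powers as in \cite{andrieu,polyakov}. What is new is the logarithmic generating function together with its gain law, and a scale-by-scale analysis that never differentiates the disturbance.

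Section~2 states the problem and three lemmas. Section~3 contains the design and the proofs. Section~4 treats two cases analytically, and Section~5 concludes.

Notations: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\sgn(0)=0$.

\section{Problem Formulation and Preliminaries}

\subsection{The helicopter dynamics}

Let $q_1$ and $q_2$ be the elevation and pitch angles, and $q=(q_1,q_2)$. We consider
\begin{equation}\label{plant}
\ddot q_i=b_i(q,t)u_i+f_i(q,\dot q,t),\qquad i=1,2.
\end{equation}
The model of \cite{wang} is the case
\[
b_1=\frac{L_a}{J_\alpha}\cos q_2,\quad f_1=-\frac{m_egL_a}{J_\alpha}\cos q_1+d_1,\quad b_2=\frac{L_h}{J_\beta},\quad f_2=d_2 .
\]
Here $u_1,u_2$ are the sum and difference of the rotor thrusts, $d_i(q,\dot q,t)$ are lumped disturbances, and the other symbols are positive constants. It is assumed in \cite{wang} that $\cos q_2\ge\sqrt2/2$. We accordingly replace $\cos q_2$ by $\max\{\cos q_2,\sqrt2/2\}$, which does not change the model on that domain. Section~4.2 shows how to verify that the domain is never left.

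\begin{definition}
A \emph{DL modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(h)\ln(1/h)\to0$ as $h\downarrow0$. A function $F$ \emph{has modulus} $\omega$ on a set if $|F(a)-F(a')|\le\omega(\|a-a'\|)$ there. It is \emph{Dini--Lipschitz} (DL) if it has some DL modulus on each compact set.
\end{definition}

Locally H\"older functions of every exponent are DL. The class is closed under sums, products, quotients with nonvanishing denominator, and substitution of locally Lipschitz arguments.

\begin{assumption}\label{a1}
The reference $q_d=(q_{1d},q_{2d})$ is $C^2$ and $\ddot q_d$ is DL. The signals $q,\dot q,q_d,\dot q_d$ are available without noise, and the inputs are unconstrained.
\end{assumption}

\begin{assumption}\label{a2}
The functions $b_i:\mathbb R^2\times[0,\infty)\to(0,\infty)$ and $f_i:\mathbb R^4\times[0,\infty)\to\mathbb R$ are DL. They are otherwise unknown.
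\end{assumption}

Given $T>0$, the objective is $q(t)=q_d(t)$ for all $t\ge T$, with continuous inputs.

\subsection{Lemmas}

Define
\[
\psi(z)=\sgn(z)\exp(-1/|z|),\qquad \psi_\eps=(1-\eps)\psi+\eps\tanh,\qquad 0\le\eps\le\tfrac12,
\]
with $\psi(0)=0$, and let $\Psi(r)=\max_{|z|\le r}\psi'(z)$.

\begin{lemma}\label{l:psi}
Each $\psi_\eps$ is a smooth, odd, increasing bijection of $\mathbb R$ onto $(-1,1)$, and a diffeomorphism if $\eps>0$. It satisfies $|\psi_\eps(z)|\le|z|$ and $\psi_\eps'(z)\le\Psi(|z|)+\eps$. On $(0,\frac12]$, the function $\Psi(r)=r^{-2}\exp(-1/r)$ increases from $0$ to $4\exp(-2)\in(\frac12,1)$, and it is constant afterwards. For every DL modulus $\omega$ and all $c,c'>0$,
\begin{equation}\label{flat}
\omega\big(c\,\Psi(c'r)\big)=o(r)\qquad(r\downarrow0).
\end{equation}
\end{lemma}

\begin{proof}
The derivative $\psi'(z)=z^{-2}\exp(-1/|z|)$ increases on $(0,\frac12]$ and decreases afterwards, and $0<\tanh'\le1$. This gives all claims but \eqref{flat}, which follows from $\ln\big(1/(c\Psi(c'r))\big)\sim1/(c'r)$.
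\end{proof}

\begin{lemma}\label{l:lin}
Let $k>0$ and $0<b_-\le b_+$. There are $M\ge1$ and $\mu,\gamma>0$ with the following property. On $[t_0,t_1]$, let $G>0$ be integrable, let $p_1,p_2$ be bounded and measurable, and let $b$ be continuous with $b_-\le b\le b_+$ and $|b-b(t_0)|\le\gamma$. Then every absolutely continuous solution of
\[
\dot y_1=G\,[\,b(y_2-ky_1+p_1)+p_2\,],\qquad \dot y_2=-Gy_1
\]
satisfies, with $\tau(t)=\int_{t_0}^tG$,
\[
\|y(t)\|\le M\exp(-\mu\tau(t))\|y(t_0)\|+M\sup_{[t_0,t]}(|p_1|+|p_2|).
\]
\end{lemma}

\begin{proof}
The matrices $A(b)=\left[\begin{smallmatrix}-kb&b\\-1&0\end{smallmatrix}\right]$, $b\in[b_-,b_+]$, form a compact Hurwitz family. Hence $\|\exp(A(b)\tau)\|\le M_0\exp(-2\mu\tau)$ for some $M_0\ge1$ and $\mu>0$. Put $\gamma=\mu/(M_0(1+k))$. On $[t_0,t]$ we have $\dot y=G[A(b(t_0))y+(p,0)^T]$, where $|p|\le\mu\|y\|/M_0+P$ and $P=\sup_{[t_0,t]}(b_+|p_1|+|p_2|)$. Variation of constants in the time $\tau$ and Gronwall's inequality give
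\[
\|y(t)\|\le M_0\exp(-\mu\tau(t))\|y(t_0)\|+M_0P/\mu .
\]
Take $M=M_0\max\{1,b_+/\mu,1/\mu\}$.
\end{proof}

For the outer loop, define
\begin{equation}\label{vdef}
\begin{gathered}
U(e)=|e|^{4/3}+e^4,\qquad E=U(e)+\tfrac12\xi^2,\qquad \Omega=\max\{E^{1/4},E^{-1/4}\},\\
v(e,\xi)=-U'(e)-\Omega\xi,\qquad v(0,0)=0 .
\end{gathered}
\end{equation}
Let $\rho(e,\xi)\ge0$ be given by $U(\rho)=E$. Then $\rho\ge|e|$, with equality if $\xi=0$.

\begin{lemma}\label{l:out}
The function $v$ is locally H\"older. Let $\ell>0$, let $s$ be continuous, and let
\begin{equation}\label{outer}
\dot e=\ell\xi+s,\qquad\dot\xi=\ell v(e,\xi).
\end{equation}
Then $\rho(t)\le\rho(0)+\int_0^t|s|$. If $s=0$ for $t\ge t_0$, then $e=\xi=0$ for $t\ge t_0+43/\ell$.
\end{lemma}

\begin{proof}
The vector $N=(\sqrt{U(e)},\xi/\sqrt2)$ is a locally H\"older function of $(e,\xi)$, and $N\mapsto N/\sqrt{\|N\|}$ is H\"older. Hence $\Omega\xi=\sqrt2\max\{1,\|N\|\}N_2/\sqrt{\|N\|}$ is locally H\"older, and so is $v$.

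Where $E>0$,
\[
U'(\rho)\dot\rho=\dot E=-\ell\Omega\xi^2+U'(e)s\le U'(\rho)|s|.
\]
This gives the bound on $\rho$.

Now let $s=0$, and rescale time so that $\ell=1$. While $E>0$, put $y=\xi/\sqrt E$ and $Q=e\xi\Omega/E$. Since $|e|\le\min\{E^{3/4},E^{1/4}\}=\sqrt E/\Omega$, we have $|Q|\le|y|\le\sqrt2$. Moreover, almost everywhere,
\[
\tfrac{d}{dt}\ln E=-\Omega y^2,\qquad 0\le\tfrac d{dt}\ln\tfrac{\Omega}{E}\le\tfrac54\Omega y^2,\qquad eU'(e)\ge\tfrac43E\big(1-\tfrac12y^2\big).
\]
Using $|y|\le\frac13+\frac34y^2$, we obtain
\[
\dot Q\le\Omega\Big[y^2-\tfrac43+\tfrac23y^2+|y|+\tfrac{5\sqrt2}{4}y^2\Big]\le\Omega(5y^2-1).
\]
Thus $W=5\ln E+Q$ satisfies $\dot W\le-\Omega\le-\exp\big((|W|-\sqrt2)/20\big)$. So $E$ stays positive for a time of at most
\[
\int_{\mathbb R}\exp\big((\sqrt2-|W|)/20\big)\,dW=40\exp(\sqrt2/20)<43 .
\]
Since $E$ is nonincreasing, it then remains zero.
\end{proof}

\section{Main Results}

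We first design the observer for a scalar error equation. One copy is then used in each channel.

\subsection{ALDO Design}

Consider
\begin{equation}\label{sdot}
\dot s=b(t)\big(D(t)-\hat d\,\big),
\end{equation}
where $s$ is measured, while $b>0$ and $D$ are unknown and continuous. Choose any $k,L_0,T_1>0$ and put $\kappa=2/(T_1\sqrt{L_0})$. For $0<|Ls|<1$, the ALDO is
\begin{equation}\label{aldo}
\hat d=\frac{k\sgn(s)}{\ln(1/|Ls|)}+w,\qquad \dot w=\frac{1}{s\,\ln^3(1/|Ls|)},\qquad\dot L=\kappa L^{3/2}.
\end{equation}
At $s=0$ we set $\hat d=w$ and $\dot L=0$. This is the member $\eps=0$ of the family
\begin{equation}\label{fam}
z=\psi_\eps^{-1}(Ls),\quad\hat d=kz+w,\quad\dot w=\frac{Lz}{\psi_\eps'(z)},\quad\dot L=\kappa L^{3/2}\chi_\eps(Ls).
\end{equation}
Here $\chi_0$ is the indicator of $\mathbb R\setminus\{0\}$. For $\eps>0$, $\chi_\eps$ is a smooth function into $[0,1]$ that equals $0$ on $[-\eps,\eps]$ and $1$ outside $(-2\eps,2\eps)$. The members with $\eps>0$ have smooth right-hand sides.

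\begin{definition}\label{d:sol}
A state is \emph{admissible} if $L\ge L_0$ and $|Ls|<1$. A \emph{solution} of \eqref{sdot}, \eqref{fam} is a continuous curve $(s,w,L)$ of admissible states for which \eqref{sdot} holds everywhere, the equation for $L$ holds in integral form, and the equation for $w$ holds wherever $s\ne0$. If $\eps>0$, the equation for $w$ must hold everywhere.
\end{definition}

For $\eps=0$, only continuity is required of $w$ at the zeros of $s$. This contains Filippov's reading of the equation for $w$, whose set of velocities at $s=0$ is the whole line. Our conclusions hold for \emph{every} solution in this wide sense. Lemma~\ref{l:comp} shows that limits of the smooth observers are such solutions.

\begin{theorem}\label{th:obs}
Let $I\subset[0,H]$ be an interval containing $0$. Suppose that, on $I$, $0<b_-\le b\le b_+$, $|D|\le\bar D$, and $b$ has the DL modulus $\omega$. Fix an admissible initial state. There are constants $R$ and $\bar L$ such that, for every $\eps\in[0,\frac12]$, every solution on $I$ has the following properties.
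\begin{enumerate}[1)]
\item $\|(z,w)\|\le R$.
\item If $D$ also has modulus $\omega$, then $L\le\bar L$.
\item If, in addition, $\eps=0$, then $s=0$, $\hat d=D$ and $L$ is constant for all $t\in I$ with
\[
t>t^*:=T_1\Big(1-\sqrt{L_0/\bar L}\Big).
\]
In particular, this holds for $t\ge T_1$.
\end{enumerate}
The constants depend only on $k,L_0,T_1,H,b_\pm,\bar D,\omega$ and the initial state.
\end{theorem}

\begin{proof}
Put
\[
\tilde w=D-w,\qquad\zeta=(z,\tilde w),\qquad G=\frac{L}{\psi'_\eps(z)},\qquad\lambda=\kappa L^{-1/2}\chi_\eps(Ls).
\]
Then $0\le\lambda\le\lambda_0:=\kappa L_0^{-1/2}$. Let $M,\mu,\gamma$ be as in Lemma~\ref{l:lin}.

\emph{Step 1: the error equations.} On a compact interval where $\zeta\neq0$, we claim that $G$ is integrable, that $z$ and $w$ are absolutely continuous, and that almost everywhere
\begin{equation}\label{zw}
\dot z=G\,\Pi,\qquad\dot w=Gz,\qquad\Pi:=b(\tilde w-kz)+\lambda\psi_\eps(z).
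\end{equation}
If $\eps>0$, or away from the zeros of $s$, this follows by differentiating $\psi_\eps(z)=Ls$. Let $\eps=0$ and $s(t')=0$. Then $\dot s(t')=b(t')\tilde w(t')\ne0$, so the zero is isolated. Near $t'$, the function $\Pi$ is bounded, has constant sign, and satisfies $|\Pi|\ge c>0$. On each side of $t'$, the continuous function $z$ is therefore monotone, and $G\le|\dot z|/c$ is integrable. The claim follows.

Let $\zeta\ne0$ on $[t_0,t]$ and $\omega(t-t_0)\le\gamma$. For any constant $D_0$, Lemma~\ref{l:lin} applies to $y=(z,D_0-w)$ and gives
\begin{equation}\label{key}
\|y(t)\|\le M\exp(-\mu\tau(t))\|y(t_0)\|+M\sup_{[t_0,t]}\big(|D-D_0|+\lambda|\psi_\eps(z)|\big).
\end{equation}

\emph{Step 2: proof of 1).} Let $Y=\|(z,w)\|$, and choose $h_0>0$ with $\omega(h_0)\le\gamma$. For $t_0\le t\le t_0+h_0$,
\begin{equation}\label{iter}
Y(t)\le M\max\{Y(t_0),\bar D\}+M(\bar D+\lambda_0).
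\end{equation}
If $\zeta\ne0$ on $[t_0,t]$, this is \eqref{key} with $D_0=0$. Otherwise, let $t'$ be the last zero of $\zeta$ in $[t_0,t]$, so that $Y(t')\le\bar D$. If $t'<t$, apply \eqref{key} on $[t'',t]$ and let $t''\downarrow t'$.

The value $Y(0)$ is bounded uniformly in $\eps$, because $|\psi_\eps|\ge\min\{|\psi|,|\tanh|\}$. Iterating \eqref{iter} at most $\lceil H/h_0\rceil$ times proves 1). We enlarge $R$ so that also $R\ge1$ and $\|\zeta\|\le R$.

\emph{Step 3: one scale.} From now on, $D$ has modulus $\omega$. Define $\Theta>0$, $r_\eps\in[0,1/(4M)]$ and $h$ by
\[
M\exp(-\mu\Theta)=\tfrac18,\qquad\Psi(2Mr_\eps)=\eps,\qquad h(r,\Lambda)=\frac{2\Theta\,\Psi(2Mr)}{\Lambda}.
\]
Then $r_0=0$, and $r_\eps\to0$ as $\eps\to0$. By Lemma~\ref{l:psi}, if $r\ge r_\eps$ and $|z|\le2Mr$, then
\begin{equation}\label{small}
\psi'_\eps(z)\le2\Psi(2Mr),\qquad|\psi_\eps(z)|\le4Mr\,\Psi(2Mr).
\end{equation}
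Call a pair $(r,\Lambda)$ with $r>0$ and $\Lambda\ge L_0$ \emph{good} if, for $h=h(r,\Lambda)$,
\[
\omega(h)\le\gamma,\qquad M\omega(h)+4M^2\kappa\Lambda^{-1/2}r\,\Psi(2Mr)\le r/8 .
\]
A good pair stays good when $\Lambda$ increases. By \eqref{flat}, there is $r_*>0$ such that $(r,L_0)$ is good for all $r\le r_*$. Since $\Psi\le1$, the remaining radii become good together for large $\Lambda$. Thus there is $L_*$ such that $(r,L_*)$ is good for \emph{all} $r>0$. Neither $r_*$ nor $L_*$ depends on $\eps$.

\smallskip
\noindent\textbf{Claim A.} \emph{Let $(r,\Lambda)$ be good, $r\ge r_\eps$, $L(t_0)\ge\Lambda$ and $\|\zeta(t_0)\|\le r$. If $\|\zeta\|\ge r/2$ on $[t_0,t_1]$, then $\|\zeta\|\le2Mr$ on $[t_0,t_1]$, $\int_{t_0}^{t_1}G<\Theta$, and $t_1-t_0<h(r,\Lambda)$.}
\smallskip

To prove this, write $h=h(r,\Lambda)$ and $t_2=\min\{t_1,t_0+h\}$, and take $D_0=D(t_0)$. Then $y(t_0)=\zeta(t_0)$, and on $[t_0,t_2]$ we have $\|\zeta-y\|\le\omega(h)\le r/8$ and $\lambda\le\kappa\Lambda^{-1/2}$. As long as $|z|\le2Mr$, \eqref{key} and \eqref{small} give
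\begin{equation}\label{contr}
\|\zeta(t)\|\le Mr\exp(-\mu\tau(t))+r/4<2Mr.
\end{equation}
By continuity, \eqref{contr} holds on all of $[t_0,t_2]$. It forces $\tau(t_2)<\Theta$, since otherwise $\|\zeta(t_2)\|\le3r/8$. By \eqref{small}, $G\ge\Theta/h$ on this interval. Hence $t_2-t_0<h$, so $t_2=t_1$, and Claim~A follows.

\emph{Step 4: all scales.} Let
\[
S(\bar r)=2\Theta\sum_{j\ge0}\Psi(2^{1-j}M\bar r).
\]
Since $\Psi(r)/r$ is bounded, $S$ is finite and $S(\bar r)\to0$ as $\bar r\to0$.

\smallskip
\noindent\textbf{Claim B.} \emph{Let $\bar r>0$, $\bar r\ge r_\eps$, $L(t_0)\ge\Lambda$ and $\|\zeta(t_0)\|\le\bar r$. Suppose that $(r,\Lambda)$ is good for all $r\le\bar r$. Then, for every $t\in I$ with $t>t_0+S(\bar r)/\Lambda$,}
\[
\|\zeta(t)\|\le2Mr_\eps,\qquad|L(t)s(t)|\le\eps,\qquad\chi_\eps(L(t)s(t))=0 .
\]

Suppose first that $\|\zeta\|>r_\eps$ on all of $[t_0,t]$. Let $\theta_j$ be the first time in $[t_0,t]$ at which $\|\zeta\|\le2^{-j}\bar r$. These times exist exactly for $j=0,\dots,J$, with $J$ finite and $2^{-J}\bar r>r_\eps$. Put $\theta_{J+1}=t$. Claim~A applies with $r=2^{-j}\bar r$ to each nondegenerate interval $[\theta_j,\theta_{j+1}]$. Summing the lengths gives $t-t_0\le S(\bar r)/\Lambda$, a contradiction.

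So $\|\zeta\|\le r_\eps$ at some time in $[t_0,t]$. Take any $r>0$ with $r_\eps\le r\le\bar r$. If $\|\zeta(t)\|>r$, apply Claim~A from the last time before $t$ at which $\|\zeta\|=r$. In either case $\|\zeta(t)\|\le2Mr$. Taking the infimum over $r$ gives $\|\zeta(t)\|\le2Mr_\eps$. Finally, \eqref{small} gives $|Ls|\le4Mr_\eps\eps\le\eps$. This proves Claim~B.

\emph{Step 5: proof of 2).} Let $\Lambda=\max\{L_*,L(0),\kappa^2S(R)^2\}$, and suppose that $L(t_0)=\Lambda$ for some $t_0$. By Claim~B with $\bar r=R$, the gain does not grow after $t_0+S(R)/\Lambda$. Since $\frac d{dt}L^{-1/2}\ge-\kappa/2$,
\[
L^{-1/2}\ge\Lambda^{-1/2}-\frac{\kappa S(R)}{2\Lambda}\ge\frac12\Lambda^{-1/2}.
\]
Thus 2) holds with $\bar L=4\Lambda$.

\emph{Step 6: proof of 3).} Let $\eps=0$. If $\zeta(t_0)=0$, then Claim~B with $\Lambda=L_0$ and $\bar r\downarrow0$ shows that $\zeta=0$ at all later times. Hence $\zeta(t)\ne0$ implies $\zeta\ne0$ on $[0,t]$. By Step~1, $s\ne0$ almost everywhere on that interval, so
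\[
\bar L^{-1/2}\le L(t)^{-1/2}=L(0)^{-1/2}-\kappa t/2\le L_0^{-1/2}(1-t/T_1).
\]
This means $t\le t^*$. For $t>t^*$ we therefore have $\zeta=0$, which gives 3).
\end{proof}

\begin{remark}
When the observer error of \cite{wang} vanishes on an interval, the ASDO estimate is constant there. The estimate of a super-twisting observer can move, but only at a rate limited by its gain. In the ALDO, a small error $r$ is halved in a time that is exponentially small in $1/r$, during which a DL disturbance changes by $o(r)$. This is why exactness persists with a frozen gain, however large or fast the disturbance later becomes.
\end{remark}

\begin{remark}
If $D$ is Lipschitz, as in \cite{wang}, then every solution is absolutely continuous on compact intervals. Indeed, Step~1 applies before the first zero of $\zeta$. Just before that zero, Claim~A bounds the variation of $w$ on the $j$th interval of Step~4 by $2^{1-j}M\Theta\bar r$, which is summable. After it, $w=D$.
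\end{remark}

The next lemma provides existence and continuation of solutions.

\begin{lemma}\label{l:comp}
Fix the data of Theorem~\ref{th:obs}, and consider only pairs $(b,D)$ that satisfy the hypotheses of its part 2).
\begin{enumerate}[1)]
\item If the functions $z$ of a family of solutions are uniformly equicontinuous, then so are the functions $w$. The value of $\eps$ and the pair $(b,D)$ may vary in the family.
\item Let $I=[0,H]$, let $(b_n,D_n)\to(b,D)$ uniformly, and let $(s_n,w_n,L_n)$ be corresponding solutions with $0<\eps_n\to0$. Along a subsequence, $(s_n,w_n,L_n)$ converges uniformly to a solution for $(b,D)$ with $\eps=0$, and $\hat d_n\to\hat d$ uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $\eta>0$ and $a=kb_++\lambda_0$. Choose $0<\delta\le\eta/4$ with $2\delta(a+1)\le b_-\eta$. Let $I'$ be an interval so short that $z$ and $D$ oscillate by at most $\delta$ on it.

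Suppose that $|z|\ge\delta$ on $I'$. Since $|z|\le R$, $L\le\bar L$ and $\psi_\eps'\ge\psi'/2$, the derivative $\dot w$ has a bound common to the family. So $w$ oscillates by at most $\eta$ if $I'$ is short enough.

Otherwise $|z|\le2\delta$ on $I'$. On any subinterval where $|\tilde w|\ge\eta$, the function $\Pi$ in \eqref{zw} has constant sign, and $|\Pi|\ge b_-\eta-2a\delta\ge|z|$. There $z$ is monotone and $|\dot w|\le|\dot z|$, so $\tilde w$ changes by at most $2\delta<\eta$. If the range of $\tilde w$ on $I'$ were longer than $4\eta$, then $\tilde w$ would traverse an interval of length $\eta$ outside $(-\eta,\eta)$, which we have just excluded. Hence $w$ oscillates by at most $5\eta$ on $I'$.

2) By Theorem~\ref{th:obs}, $s_n$ and $L_n$ are uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which they converge uniformly. Since $|z_n|\le R$ and $|\psi(z_n)-L_ns_n|\le\eps_n$, we get $|Ls|\le\psi(R)<1$ and $z_n\to z=\psi^{-1}(Ls)$ uniformly. In particular, the $z_n$ are uniformly equicontinuous. By 1), $w_n\to w$ uniformly along a further subsequence, and so $\hat d_n\to\hat d$. Equation \eqref{sdot} passes to the limit. So does the equation for $w$, on compact intervals where $s\ne0$.

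It remains to check the gain law. Let $t_0$ be the first zero of the limit $\zeta$, or $t_0=H$ if there is none. On $[0,t_0)$ we have $\dot s\neq0$ at each zero of $s$. Thus $s\ne0$ and $\chi_{\eps_n}(L_ns_n)\to1$ almost everywhere there. If $t_0<H$, apply Claim~B for large $n$, with $\Lambda=L_0$ and $\bar r_n=\max\{\|\zeta_n(t_0)\|,r_{\eps_n}\}\to0$. For each $t>t_0$, it gives $s(t)=0$, and $\chi_{\eps_n}(L_n(t)s_n(t))=0$ for large $n$. Hence $\chi_{\eps_n}(L_ns_n)\to\chi_0(Ls)$ almost everywhere, and dominated convergence completes the proof.
\end{proof}

\subsection{Controller Design}

Split the deadline as $T=T_1+T_2$ with $T_1,T_2>0$, and put $\ell=43/T_2$. With $v$ from \eqref{vdef}, define for $i=1,2$
\begin{equation}\label{ctrl}
\begin{gathered}
e_i=q_i-q_{id},\qquad\dot\xi_i=\ell v(e_i,\xi_i),\qquad s_i=\dot e_i-\ell\xi_i,\\
u_i=u_i^0(q,\dot q,\xi,t)-\hat d_i .
\end{gathered}
\end{equation}
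Here $\hat d_i$ is the output of a copy of \eqref{fam} driven by $s_i$, with states $w_i$ and $L_i$. The feedforward term $u_i^0$ is any DL function, and $u_i^0=0$ is allowed. For every initial state of the plant, the choice
\begin{equation}\label{init}
\xi_i(0)=\dot e_i(0)/\ell,\qquad L_i(0)=L_0,\qquad w_i(0)\in\mathbb R
\end{equation}
gives $s_i(0)=0$ and is therefore admissible.

The pair $(e_i,\xi_i)$ obeys \eqref{outer}, and $s_i$ obeys \eqref{sdot} with $b=b_i$ and
\begin{equation}\label{Di}
D_i=u_i^0+\frac{f_i-\ddot q_{id}-\ell^2v(e_i,\xi_i)}{b_i}.
\end{equation}
This is a DL function of $(q,\dot q,\xi,t)$. A closed-loop solution satisfies \eqref{plant} and \eqref{ctrl} classically, and the observer equations in the sense of Definition~\ref{d:sol}.

\subsection{Stability Analysis}

\begin{theorem}\label{th:main}
Consider \eqref{plant} under Assumptions~\ref{a1} and~\ref{a2}, with the controller \eqref{ctrl}, the ALDO \eqref{aldo}, and any $k,L_0,T_1,T_2>0$. For every admissible initial state, in particular for \eqref{init}, the following hold.
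\begin{enumerate}[1)]
\item A solution exists, and every solution extends to $[0,\infty)$. Its inputs are continuous.
\item Along every solution, $s_i=0$, $\hat d_i=D_i$ and $L_i$ is constant from some time before $T_1$ onwards.
\item Along every solution, for all $t\ge T=T_1+T_2$,
\[
q(t)=q_d(t),\qquad u_i(t)=u_i^*(t):=\frac{\ddot q_{id}-f_i(q_d,\dot q_d,t)}{b_i(q_d,t)}.
\]
\item Along every solution, for all $t\ge0$,
\begin{equation}\label{trans}
|e_i(t)|\le\rho\big(e_i(0),\xi_i(0)\big)+\frac{T_1}{3L_0}.
\end{equation}
\item Replace \eqref{aldo} by \eqref{fam} with $0<\eps\le\frac12$. Then solutions exist and extend to $[0,\infty)$. On each interval $[0,H]$, their states and inputs are bounded uniformly in $\eps$. Every sequence of them with $\eps\to0$ has a subsequence that converges uniformly on $[0,H]$, inputs included, to a solution with $\eps=0$. In particular, $e_i$, $\dot e_i$ and $u_i-u_i^*$ tend to zero uniformly on $[T,H]$ as $\eps\to0$.
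\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a priori bounds.} Fix $H$. Take any $\eps\in[0,\frac12]$ and any solution on an interval $I\subset[0,H]$ containing $0$. All bounds in this step are independent of these choices.

Admissibility gives $|s_i|<1/L_0$. By Lemma~\ref{l:out}, $\rho(e_i,\xi_i)$ grows by at most $H/L_0$. Since $\dot e_i=\ell\xi_i+s_i$, the vector $(q,\dot q,\xi)$ stays in a fixed compact set. Along the solution, $D_i$ is therefore bounded, and $b_i$ lies between two positive constants. As $q$ is uniformly Lipschitz, $t\mapsto b_i(q(t),t)$ has a fixed DL modulus.

Part 1) of Theorem~\ref{th:obs} needs no modulus for $D_i$. It bounds $z_i$ and $w_i$, hence $u_i$, and hence $\ddot q_i$. Thus $(q,\dot q,\xi)$ is uniformly Lipschitz in $t$, and by \eqref{Di}, $D_i$ has a fixed DL modulus as a function of $t$. With the larger of the two moduli, all hypotheses of Theorem~\ref{th:obs} now hold. So $L_i$ is bounded, and
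\[
|L_is_i|\le\max\{\psi(R),\tanh R\}<1 .
\]
The closed-loop state therefore remains in a fixed compact set of admissible states.

\emph{Step 2: existence and approximation.} For $\eps>0$, the closed loop has a continuous right-hand side on the open set $\{L_i>0,\ |L_is_i|<1\}$, and $L_i$ is nondecreasing. By Peano's theorem and Step~1, solutions exist and extend to $[0,\infty)$.

Let $\eps_n\to0$. By the Arzel\`a--Ascoli theorem, $(q,\dot q,\xi)$ converges uniformly on $[0,H]$ along a subsequence, and so do $b_i$ and $D_i$. Apply part 2) of Lemma~\ref{l:comp} to each channel in turn. Along a further subsequence, all states and inputs converge uniformly. The integral forms of \eqref{plant} and \eqref{ctrl} pass to the limit, which is thus a solution on $[0,H]$ with $\eps=0$. The same argument works from any initial time.

\emph{Step 3: continuation.} Take a solution with $\eps=0$ on $[0,t_e)$, where $t_e<\infty$. By Step~1, the functions $q,\dot q,\xi,s_i,L_i$ are Lipschitz, and $z_i=\psi^{-1}(L_is_i)$ is uniformly continuous. By part 1) of Lemma~\ref{l:comp}, so is $w_i$. The state therefore has an admissible limit at $t_e$. Step~2 continues the solution over successive unit intervals. The inputs are continuous functions of state and time, so 1) is proved.

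\emph{Step 4: tracking.} Let $\eps=0$. Part 3) of Theorem~\ref{th:obs}, applied with every $H>T_1$, gives 2). Lemma~\ref{l:out} then gives $e_i=\xi_i=0$ for $t\ge T_1+43/\ell=T$. Substituting $q=q_d$ in \eqref{plant} gives $u_i=u_i^*$, which proves 3). Together with Step~2, this also proves 5). Finally, $|s_i|\le\chi_0(L_is_i)/L_i$, so
\[
\int_0^\infty|s_i|\,dt\le\int_0^\infty\frac{\dot L_i}{\kappa L_i^{5/2}}\,dt\le\frac{2}{3\kappa L_0^{3/2}}=\frac{T_1}{3L_0}.
\]
Lemma~\ref{l:out} now yields \eqref{trans}.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1} and~\ref{a2} hold, except that $\dot q$ is not measured. Suppose that \eqref{plant} with $u=0$ has no finite escape time. For any $T_0,T>0$, there is a controller, independent of $b_i$ and $f_i$, with the following property. From every initial state of the plant, the closed loop has a solution on $[0,\infty)$, and every such solution has continuous inputs and satisfies $q=q_d$ for $t\ge T_0+T$.
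\end{corollary}

\begin{proof}
In each channel, run an additional ALDO with $T_0$ in place of $T_1$. Drive it by $q_i-\hat q_i$, where $\dot{\hat q}_i$ equals its output and $\hat q_i(0)=q_i(0)$. This is \eqref{sdot} with $b=1$ and $D=\dot q_i$. Apply $u=0$ until $T_0$. Then start \eqref{ctrl} with $u_i^0=0$, with $\dot{\hat q}_i$ in place of $\dot q_i$, and with the initialization \eqref{init} at $T_0$, taking $w_i(T_0)=0$. The inputs are continuous.

Along any solution, $\dot q_i$ is locally Lipschitz. Theorem~\ref{th:obs} gives $\dot{\hat q}_i=\dot q_i$ for $t\ge T_0$, so Theorem~\ref{th:main} applies from $T_0$.

For existence, take a solution of the unforced plant on $[0,T_0]$. The smooth versions of the additional observers have solutions there by Theorem~\ref{th:obs}, and Lemma~\ref{l:comp} gives solutions with $\eps=0$. After $T_0$, continue with a solution from Theorem~\ref{th:main}. In the additional observers, keep $\hat q_i=q_i$, the integrator equal to $\dot q_i$, and the gain constant.
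\end{proof}

\begin{remark}
Theorem~\ref{th:main} covers the setting of \cite{wang}. There, $d_i$ is assumed to have a bounded derivative along the closed-loop trajectory. Replacing $d_i$ by that Lipschitz function of time gives a plant that satisfies Assumption~\ref{a2} and has the same trajectory, so 2)--4) apply. If $b_i$ and the nominal drift $f_i-d_i$ are known and DL, and $\ddot q_d$ is available, one may choose $u_i^0=(\ddot q_{id}+\ell^2v-(f_i-d_i))/b_i$. Then $b_i\hat d_i=d_i$ for $t\ge T_1$.
\end{remark}

\begin{remark}
For $t\ge T$ we have $w_i=u_i^0-u_i^*$. All states and inputs are therefore bounded on $[0,\infty)$ whenever $q_d$, $\dot q_d$, $u_i^*$ and $u_i^0$ are bounded along the reference. Any controller that tracks exactly must apply $u_i^*$. The proofs are unchanged for any number of channels of the form \eqref{plant}.
\end{remark}

\begin{remark}\label{r:noise}
No controller with property 3) can have an input that is insensitive to small measurement noise. The argument is the one known for differentiators \cite{levant}. Take $\ddot q=u$ and $q_d=0$, and let the measurements be $q+n$ and $\dot q+\dot n$, with $n=\nu^{-3/2}\sin\nu t$. The measured angle obeys the same plant with the smooth disturbance $\ddot n$. Hence $u=-\ddot n$ for $t\ge T$. This has amplitude $\sqrt\nu$, although $n$ and $\dot n$ tend to zero as $\nu\to\infty$. An implementation would use \eqref{fam} with $\eps>0$.
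\end{remark}

\section{Analytical Examples}

Both cases below are worked out by hand; no numerical simulation is reported.

\subsection{Case I: The regularity threshold of the ALDO}

Let $b=1$. With one tuning, the ALDO reconstructs $c\sin\nu t$ after $T_1$ for all $c$ and $\nu$. It does the same for the nowhere differentiable functions $c\sum_{j\ge0}2^{-j\theta}\cos(2^jt)$ with $0<\theta<1$, and for almost every Brownian path, since all of these are locally H\"older.

The condition $\omega(h)=o(1/\ln(1/h))$ in Theorem~\ref{th:obs} cannot be relaxed to $O(1/\ln(1/h))$. To see this, fix $t_0>T_1$, and let $D=s=w=0$ and $L=L_0$ on $[0,t_0]$. On a short interval after $t_0$, let $\dot L=\kappa L^{3/2}$, and define $\sigma(t)\in(0,\exp(-2))$ by
\[
\int_0^{\sigma(t)}\ln(1/x)\,dx=\int_{t_0}^tL .
\]
Put
\[
z=\frac1{\ln(1/\sigma)},\qquad s=\frac{\sigma}{L},\qquad w=z,\qquad D=(k+2)z-\kappa L^{-1/2}\sigma .
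\]
Then $\dot\sigma=Lz$. Hence $\dot w=Lz/\psi'(z)$ and $\dot s=z-\kappa L^{-1/2}\sigma=D-\hat d$. Since $\dot s\to0$ as $t\downarrow t_0$, this is a solution, and it has $s>0$ after $t_0$.

The function $\sigma$ is Lipschitz. The function $\psi^{-1}$ vanishes at $0$ and is concave on $[0,\exp(-2)]$, so it is subadditive there. Thus $D$ has a modulus of order $1/\ln(1/h)$, while conclusion 3) of Theorem~\ref{th:obs} fails.

\subsection{Case II: Attitude tracking}

Take the data of \cite[Section~4]:
\[
\begin{gathered}
q_{1d}=-0.2\cos(0.08t)-0.1,\qquad q_{2d}=0.1\sin(0.06t),\\
q(0)=(-2\pi/15,\,0).
\end{gathered}
\]
Suppose that the helicopter starts at rest. Choose $T_1=1$, $T_2=4$, $L_0=10$, any $k>0$, and the initialization \eqref{init}. The initial values of $\rho$ are below $0.119$ in elevation and below $10^{-5}$ in pitch. For all DL disturbances and all positive values of the physical constants, Theorem~\ref{th:main} gives
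\[
|e_1(t)|<0.153,\quad|e_2(t)|<0.034\quad(t\ge0),\qquad e_1(t)=e_2(t)=0\quad(t\ge5).
\]
In particular, $|q_2|<0.134<\pi/4$. The condition $\cos q_2\ge\sqrt2/2$, which is assumed in \cite{wang}, is here a consequence of the design.

\section{Conclusion}

A logarithmic disturbance observer and a fixed-time outer loop give exact attitude tracking after a predefined time, with continuous inputs and finite adaptive gains. One tuning serves all initial states and all Dini--Lipschitz plants of the form \eqref{plant} with positive control coefficients. The closed loop has global solutions and is approximated on bounded time intervals by loops with smooth observers. The price is a singular integrator and the noise sensitivity of Remark~\ref{r:noise}, which every controller with this guarantee shares. The final gains and the peak inputs depend on the uncertainty and may be large. Saturation, sampling and the choice of $\eps$ under noise are not treated here.

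\end{document}
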